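# The Price of Asymptotic Efficiency for Minimax Predictive Densities in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under the Kullback–Leibler risk when the data and the target variable follow two regular models with a common parameter in a compact convex set of any dimension. Suppose that the first-order risk of efficient procedures is not constant. We prove that an asymptotically efficient procedure can have maximum risk within $e^{-a_N}$ of the exact minimax risk if and only if $a_N=o(\sqrt N)$, where $N$ is the sample size. For the exact minimax procedure, the upper limit of the normalized risk equals the worst-case value at almost every parameter. When the first-order risk has a unique maximum point that is interior and nondegenerate, we find the exact exponent of the trade-off between efficiency and minimaxity over a range of small inefficiencies. The proofs rest on a necessary and sufficient condition for priors depending on $N$ to give risk $\mathrm O(N^{-1})$ uniformly. The results also hold for estimation under the mean squared error.

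## 1 Introduction

Consider independent observations $x^{(N)}=(x_1,\dots,x_N)$ from a density $p(x|\theta)$ and a target variable $y$, independent of them, from a density $q(y|\theta)$. The two models may differ, but they share the parameter $\theta\in\Theta\subset\mathbb R^d$. Write $q_\theta=q(\cdot|\theta)$, and let $D$ be the Kullback–Leibler divergence. We normalize the risk of a predictive density $\hat q(y|x^{(N)})$ as

$$\rho_N(\theta,\hat q)=2N\,\mathrm E_\theta D\big(q_\theta,\hat q(\cdot|x^{(N)})\big).$$

For the maximum likelihood plug-in density, $\rho_N$ tends to

$$V(\theta)=g^{X,ij}(\theta)g^Y_{ij}(\theta).$$

Here $g^X$ and $g^Y$ are the two Fisher information matrices, upper indices denote the inverse, and repeated indices are summed. We call a sequence $\hat q_N$ *asymptotically efficient* at $\theta$ if $\limsup_N\rho_N(\theta,\hat q_N)\le V(\theta)$. The exact minimax risk and the *minimax excess* of $\hat q$ are

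$$v_N=\inf_{\hat q}\sup_{\theta\in\Theta}\rho_N(\theta,\hat q),\qquad \mathcal E_N(\hat q)=\sup_{\theta\in\Theta}\rho_N(\theta,\hat q)-v_N.$$

Efficiency and minimaxity can conflict. Hodges and Lehmann (1950) observed that the minimax estimator of a binomial probability is asymptotically inefficient except at $1/2$. Robbins (1951) gave the name *asymptotically subminimax* to procedures that lose little in the worst case and gain substantially elsewhere; see also Frank and Kiefer (1951) and Ghosh (1964). Related compromises with minimaxity were studied by Hodges and Lehmann (1952) and Bickel (1984).

Yano and Komaki (2014) connected this problem with prediction. When $V$ has a unique maximum point, they constructed asymptotically constant-risk priors with leading factor $\exp\{\sqrt N\log f(\theta)\}$, where $\log f$ solves an Eikonal equation. These priors give up efficiency in order to lower the maximum of $\rho_N$ by a term of order $N^{-1/2}$. In the binomial problem, the construction reproduces the exact least favorable prior.

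Their work raises two questions. Does the exact minimax procedure give up efficiency in general, when no formula for it is available? How much maximum risk is saved by doing so?

Second-order minimax theory approximates the minimax value and constructs procedures that attain the approximation; see Levit (1980), Bickel (1981), Aslan (2006), Komaki (2012), and Sudijono, Dobriban, and Tchetgen Tchetgen (2026). Expansions in powers of $N$ do not answer our questions, because the answers depend on regions of exponentially small least favorable mass.

We work with regular models on a compact convex parameter set, under conditions (C1) and (C2) of Section 2, and prove the following.

1. The exact minimax predictive density $q_N^*$ satisfies $\limsup_N\rho_N(\theta,q_N^*)=\max V$ for almost every $\theta$ (Theorem 3.2). Hence it is asymptotically efficient almost everywhere if and only if $V$ is constant.

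2. If $V$ is not constant, asymptotic efficiency is compatible with $\mathcal E_N\le e^{-a_N}$ if and only if $a_N=o(\sqrt N)$ (Theorem 4.1). In particular, efficient procedures can be minimax to all orders in $1/N$.

3. Define the price of limiting the inefficiency to $c$ by
$$\Delta_N(c)=\inf\{\mathcal E_N(\hat q):\ \rho_N(\theta,\hat q)\le V(\theta)+c\ \text{ for all }\theta\in\Theta\}.$$
Suppose that $V$ has a unique maximum point that is interior and nondegenerate. If $N^{-1/2}(\log N)^5\ll c_N\ll1$, then
$$\log\Delta_N(c_N)\sim-\frac{c_N\sqrt N}{2\omega},$$
where $\omega$ is an explicit constant (Theorem 4.2).

To our knowledge, these statements are new for general regular models, even when $d=1$.

The main difficulty is that exact least favorable priors are unknown and are often discrete. We show that a uniform risk bound alone forces a prior, after averaging at the scale $N^{-1/2}$, to have the form $\exp(\sqrt N u_N)$ with $u_N$ uniformly Lipschitz. This yields a risk expansion for priors with no smoothness (Theorem 3.1). We then mix $q_N^*$ with the plug-in density, using a data-dependent weight that is exponentially small near the hardest parameter values. The use of exponential weights constrained by an Eikonal inequality is borrowed from Agmon's (1982) estimates for eigenfunctions.

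## 2 Notations and conditions

Let $\Theta$ be compact and convex with nonempty interior. Let $U$ be a compact convex set whose interior contains $\Theta$. We assume the following throughout.

**(C1)** The densities $p(x|\theta)$ and $q(y|\theta)$ are positive and three times continuously differentiable in $\theta\in U$. The model for $x$ is identifiable on $U$. The matrices $g^X$ and $g^Y$ are smooth and positive definite on $U$.

**(C2)** Let $J^X(x)$ be the maximum over $U$ of the absolute values of the derivatives of $\log p(x|\theta)$ of orders one to three. Define $J^Y(y)$ in the same way. Then $\sup_{\theta\in U}\mathrm E_\theta e^{tJ^X}<\infty$ for some $t>0$, and $\sup_{\theta\in U}\mathrm E_\theta e^{tJ^Y}<\infty$ for all $t>0$.

Put

$$\bar V=\max_\Theta V,\qquad W=\bar V-V,\qquad \varepsilon_N=N^{-1/2}(\log N)^5.$$

The inverse of the predictive metric of Komaki (2015) is $\mathring g^{ij}=g^{X,ik}g^Y_{kl}g^{X,lj}$. At the point $\theta$ under consideration, we write

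$$\langle a,a'\rangle_Y=g^Y_{ij}a^ia'^j,\qquad |a|_Y^2=\langle a,a\rangle_Y,\qquad \|\xi\|^2=\mathring g^{ij}\xi_i\xi_j .$$

The Euclidean norm is $|\cdot|$, and $B(\theta,r)$ is a closed Euclidean ball. Estimates are asserted for all sufficiently large $N$. The constants $C$, which may change from line to line, and the $\mathrm O$-terms are uniform in $N$ and $\theta\in\Theta$.

Let $\hat\theta$ be a measurable maximum likelihood estimator over $U$. Lemmas A1 and A2 give

$$\rho_N(\theta,q_{\hat\theta})=V(\theta)+\mathrm O(\varepsilon_N).\tag{1}$$

For a prior $\pi$ on $\Theta$, the Bayesian predictive density $\hat q_\pi$ is the posterior mean of $q_\theta$. By Lemma A3, there is a least favorable prior $\pi_N^*$, and $q_N^*=\hat q_{\pi_N^*}$ is the unique minimax predictive density. We fix one such prior for each $N$. The risk $\rho_N^*(\theta)=\rho_N(\theta,q_N^*)$ equals $v_N$ for $\pi_N^*$-almost every $\theta$, and every $\hat q$ satisfies

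$$\int\rho_N(\theta,\hat q)\,\mathrm d\pi_N^*=v_N+2N\int \mathrm E_\theta D(q_N^*,\hat q)\,\mathrm d\pi_N^*.\tag{2}$$

The right-hand side is at least $v_N$. Comparing the positive and negative parts of $\rho_N-v_N$, we obtain

$$\mathcal E_N(\hat q)\ge\int\{v_N-\rho_N(\theta,\hat q)\}_+\,\mathrm d\pi_N^*.\tag{3}$$

## 3 Exact minimax predictive densities

In this section, we first expand the risk for general priors and then apply the expansion to $\pi_N^*$.

Let $\pi_N$ be probability measures on $\Theta$. For $w\in\mathbb R^d$, put

$$M(w,\theta)=\log\int\exp\Big\{-\tfrac12(w-\sqrt N\theta')^\top g^X(\theta)(w-\sqrt N\theta')\Big\}\pi_N(\mathrm d\theta'),$$

$$b(w,\theta)=g^X(\theta)^{-1}\nabla_wM(w,\theta).$$

With $\zeta\sim\mathrm N(0,g^X(\theta)^{-1})$, define

$$u_N(\theta)=N^{-1/2}\,\mathrm E M(\sqrt N\theta+\zeta,\theta),\qquad \Sigma_N(\theta)=\mathrm E|b-\mathrm Eb|_Y^2\ge0,$$

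where $b$ is evaluated at $(\sqrt N\theta+\zeta,\theta)$.

**Theorem 3.1.** *Under (C1) and (C2), the following are equivalent.*

*(i) $\limsup_N\sup_{\theta\in\Theta}\rho_N(\theta,\hat q_{\pi_N})<\infty$.*

*(ii) There are positive constants $K,L,C$ such that, with $B_N(\theta)=B(\theta,L/\sqrt N)$,*

$$\int e^{-K\sqrt N|\theta'-\theta|}\,\pi_N(\mathrm d\theta')\le C\,\pi_N(B_N(\theta))\tag{4}$$

*for all $\theta\in\Theta$ and all large $N$.*

*When these conditions hold, we have, uniformly on $\Theta$,*

$$\sqrt N\,u_N(\theta)=\log\pi_N(B_N(\theta))+\mathrm O(1),\qquad |\nabla u_N|\le C,\tag{5}$$

$$\rho_N(\theta,\hat q_{\pi_N})=V+\|\nabla u_N\|^2+\frac2{\sqrt N}\,\mathring g^{ij}\partial_{ij}u_N+\Sigma_N+\mathrm O(\varepsilon_N),\tag{6}$$

$$|\rho_N(\theta,\hat q_{\pi_N})-\rho_N(\theta',\hat q_{\pi_N})|\le C\sqrt N|\theta-\theta'|+C\varepsilon_N.\tag{7}$$

We prove this theorem in the Appendix.

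**Remark 3.1.** Bounds on ratios of prior masses are familiar sufficient conditions for posterior convergence; see Ghosal, Ghosh, and van der Vaart (2000). What we need is the necessity of (4). It shows that the factor $\sqrt N$ in the priors of Yano and Komaki (2014) is the largest compatible with bounded $\rho_N$. Expansion (6) extends the leading part of their Theorem 3.1, with $u_N$ in place of $\log f$. For a discrete prior, its third and fourth terms need not be small.

By (1), $v_N\le\bar V+C\varepsilon_N$. Hence Theorem 3.1 applies to $\pi_N^*$. In the rest of the main text, $u_N$ and $B_N$ refer to these priors.

**Theorem 3.2.** *Under (C1) and (C2), $v_N\to\bar V$, and the following hold.*

*(a) Every subsequence of $(u_N)$ has a uniformly convergent subsequence. Each limit $u$ is Lipschitz, has maximum $0$, and satisfies $\|\nabla u\|^2\le W$ almost everywhere.*

*(b) For every $\theta\in\Theta$, the ball $B_N(\theta)$ contains a point of $\Theta$ where $\rho_N^*=v_N$. Along any given infinite sequence of sample sizes,*

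$$\limsup_N\rho_N^*(\theta)=\bar V\quad\text{for Lebesgue-almost every }\theta\in\Theta.$$

*(c) For every predictive density $\hat q$ and every $\theta\in\Theta$,*

$$\rho_N(\theta,\hat q)\ge\rho_N^*(\theta)-C\big\{N\,\mathcal E_N(\hat q)\,e^{-\sqrt N u_N(\theta)}\big\}^{1/2}.\tag{8}$$

*Proof.* Let $\eta$ be smooth with compact support in the interior of $\Theta$, and let $0<a<1$. Multiply (6) by $\eta^2$, discard $\Sigma_N$, and integrate by parts. By (5), the derivatives of $\mathring g^{ij}$ contribute $\mathrm O(N^{-1/2})\int\eta^2$. Since

$$4N^{-1/2}|\eta|\,\|\nabla\eta\|\,\|\nabla u_N\|\le a\eta^2\|\nabla u_N\|^2+\frac4{aN}\|\nabla\eta\|^2,$$

we obtain

$$\int\eta^2\big\{v_N-\rho_N^*+(1-a)\|\nabla u_N\|^2\big\}\mathrm d\theta\le\int\eta^2(v_N-V+C\varepsilon_N)\,\mathrm d\theta+\frac4{aN}\int\|\nabla\eta\|^2\mathrm d\theta.\tag{9}$$

The left-hand side is nonnegative. Taking $\eta$ supported where $V$ is close to $\bar V$ gives $\liminf v_N\ge\bar V$. Thus $v_N\to\bar V$.

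(a) The set $\Theta$ is covered by $\mathrm O(N^{d/2})$ balls $B_N(\theta)$, so (5) gives $\max u_N\to0$. Compactness follows from the Arzelà–Ascoli theorem. Along a convergent subsequence, the gradients converge weakly in $L^2$. Use weak lower semicontinuity in (9) and let $a\to0$. This gives $\int\eta^2\|\nabla u\|^2\le\int\eta^2W$ for every $\eta$.

(b) By (4), every $B_N(\theta)$ has positive mass, which proves the first statement. Fix $\gamma>0$ and put $E_N=\{\rho_N^*\ge\bar V-\gamma\}$. By (7), every point where $\rho_N^*=v_N$ has a neighborhood in $\Theta$, of radius a fixed multiple of $N^{-1/2}$, that lies in $E_N$. Pack a fixed ball $B\subset\Theta$ with disjoint balls of radius $(L+1)/\sqrt N$. It follows that

$$\liminf_N\operatorname{vol}(E_N\cap B)\ge\kappa\operatorname{vol}(B),$$

where $\kappa>0$ depends on $\gamma$ but not on $B$.

Let $E$ be the set of points that belong to infinitely many $E_N$ along the given sequence. By the reverse Fatou lemma, $\operatorname{vol}(E\cap B)\ge\kappa\operatorname{vol}(B)$ for every such $B$. The Lebesgue density theorem shows that $\Theta\setminus E$ is null. Now let $\gamma\to0$ along a sequence.

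(c) By (2), there is $\theta'\in B_N(\theta)\cap\Theta$ with

$$2N\,\mathrm E_{\theta'}D(q_N^*,\hat q)\le\mathcal E_N(\hat q)/\pi_N^*(B_N(\theta)).$$

The likelihood ratio of $\theta$ to $\theta'$ has a bounded second moment by Lemma A1(a). Therefore

$$\mathrm E_\theta\big[D(q_N^*,\hat q)^{1/2}\big]\le C\{\mathrm E_{\theta'}D(q_N^*,\hat q)\}^{1/2}.$$

Lemma A2(c) and (5) now give (8). □

**Remark 3.2.** If $V$ is constant, then $\rho_N^*\le V+C\varepsilon_N$, so $q_N^*$ is uniformly efficient. Otherwise, it is inefficient at almost every point where $V<\bar V$. Thus the phenomenon found by Hodges and Lehmann occurs in every problem with nonconstant $V$ that satisfies (C1) and (C2).

## 4 Subminimax problem and the price of efficiency

In this section, we determine how nearly minimax an efficient procedure can be.

Let $\sigma(t)=e^t/(1+e^t)$. For a function $\phi_N$ on $U$, put $\chi_N=\sigma(\sqrt N\phi_N)$ and

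$$\hat q_N=\{1-\chi_N(\hat\theta)\}\,q_N^*+\chi_N(\hat\theta)\,q_{\hat\theta}.\tag{10}$$

**Lemma 4.1.** *Let the $\phi_N$ be twice continuously differentiable, with first and second derivatives bounded uniformly in $N$. Write $\xi=\nabla\phi_N(\theta)$. For every $\theta\in\Theta$, the predictive density (10) satisfies*

$$\rho_N(\theta,\hat q_N)\le V(\theta)+C\varepsilon_N+CNe^{-\sqrt N\phi_N(\theta)},\tag{11}$$

$$\rho_N(\theta,\hat q_N)-v_N\le\chi_N(\theta)\{V(\theta)-v_N+C|\xi|+C\varepsilon_N\}.\tag{12}$$

*If also $B(\theta,N^{-1/2})\subset\Theta$ and $|g^X(\theta)^{-1}\xi|\le1$, then*

$$\rho_N(\theta,\hat q_N)-v_N\le\chi_N(\theta)\{V(\theta)-v_N+\|\xi\|^2+C|\xi|^{5/2}+C\varepsilon_N\}.\tag{13}$$

*The constants depend on $\phi_N$ only through the bound on its derivatives.*

The proof is in the Appendix. Every error in (12) and (13) carries the factor $\chi_N(\theta)$. This is why approximations of polynomial accuracy lead to conclusions of exponential accuracy.

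In the other direction, (3) gives

$$\Delta_N(c)\ge\int(v_N-V-c)_+\,\mathrm d\pi_N^*.\tag{14}$$

**Theorem 4.1.** *Assume (C1) and (C2), and suppose that $V$ is not constant on $\Theta$. For a positive sequence $(a_N)$, the following are equivalent.*

*(i) $a_N=o(\sqrt N)$.*

*(ii) There are $\hat q_N$ with $\mathcal E_N(\hat q_N)\le e^{-a_N}$ for all large $N$ and*
$$\limsup_N\sup_{\theta\in\Theta}\{\rho_N(\theta,\hat q_N)-V(\theta)\}\le0.$$

*(iii) There are $\hat q_N$ with $\mathcal E_N(\hat q_N)\le e^{-a_N}$ for all large $N$ that are asymptotically efficient at almost every $\theta$.*

*Moreover, for each fixed $c$ with $0<c<\max_\Theta W$, the quantity $-N^{-1/2}\log\Delta_N(c)$ lies between two positive constants for all large $N$.*

*Proof.* First, fix $c>0$ and take $\phi_N=\kappa(W^2-c^2/4)$ in (10). Choose $\kappa\in(0,1]$ so small that the term $C|\xi|$ in (12) is at most $W/2$ on $\Theta$. Then, uniformly in $\theta$,

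$$\rho_N(\theta,\hat q_N)-v_N\le\chi_N(\theta)\{-W(\theta)/2+o(1)\}.$$

The right-hand side is negative where $W\ge c/4$. Elsewhere, $\chi_N\le\exp(-3\kappa c^2\sqrt N/16)$. Thus

$$\mathcal E_N(\hat q_N)\le\exp(-3\kappa c^2\sqrt N/16).$$

Where $W\le3c/4$, this implies $\rho_N\le\bar V+o(1)\le V+c$. Where $W>3c/4$, the bound $\rho_N\le V+c$ follows from (11). Hence $\Delta_N(c)\le\exp(-3\kappa c^2\sqrt N/16)$.

If $c<\max W$, restrict the integral in (14) to $B_N(\theta)$ for a point with $W(\theta)>c$. Since $u_N$ is bounded, (5) gives $\Delta_N(c)\ge e^{-C\sqrt N}$. This proves the last assertion.

Second, assume (i). For each $j$, we have $\Delta_N(1/j)<e^{-a_N}$ for all large $N$. Letting $j$ increase slowly enough with $N$ proves (ii). Clearly (ii) implies (iii).

Finally, suppose that (i) fails and that $\mathcal E_N(\hat q_N)\le e^{-a_N}$ for all large $N$. Choose $a>0$ and a subsequence along which $a_N\ge a\sqrt N$ and $u_N\to u$ uniformly. We claim that the relatively open set

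$$O=\{\theta\in\Theta:\ u(\theta)>-a/2,\ W(\theta)>0\}$$

is not empty. Otherwise, Theorem 3.2(a) shows that the Lipschitz function $\max(u,-a/2)$ has zero gradient almost everywhere. It is then constant. Since $\max u=0$, we get $u\equiv0$, and the emptiness of $O$ gives $W\equiv0$. This contradicts our assumption on $V$.

On $O$, the last term of (8) tends to zero along the subsequence. By Theorem 3.2(b),

$$\limsup_N\rho_N(\theta,\hat q_N)\ge\bar V>V(\theta)$$

for almost every $\theta\in O$. Since $O$ has positive measure, (iii) fails. □

**Remark 4.1.** Since $\log N=o(\sqrt N)$, the threshold is the same for the unnormalized risk. Taking $a_N=N^{1/3}$, for example, gives a uniformly efficient sequence whose minimax excess is $\mathrm O(N^{-k})$ for every $k$. Thus a reduction of the maximum risk of the kind obtained by Yano and Komaki (2014) is also available with no first-order loss of efficiency.

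To find the exact exponent, we add one condition.

**(C3)** The function $V$ has a unique maximum point $\theta_{\max}$ on $\Theta$. This point is interior, and $H=-\frac12\nabla^2V(\theta_{\max})$ is positive definite.

Let $G=(\mathring g^{ij}(\theta_{\max}))$, and let $\omega$ be the square root of the largest eigenvalue of $GH$. Let $P$ be the positive definite solution of $PGP=H$, and put $S(z)=z^\top Pz/2$. Then $-S$ solves the quadratic approximation at $\theta_{\max}$ of the Eikonal equation $\|\nabla\log f\|^2=W$ of Yano and Komaki.

**Theorem 4.2.** *Assume (C1)–(C3). Let $c_N\to0$ and $c_N/\varepsilon_N\to\infty$. Then*

$$\lim_{N\to\infty}\frac{\log\Delta_N(c_N)}{c_N\sqrt N}=-\frac1{2\omega}.\tag{15}$$

*The exact least favorable priors and the exact minimax risk functions satisfy*

$$\frac{\log\pi_N^*\big(B_N(\theta_{\max}+\sqrt{c_N}\,z)\big)}{c_N\sqrt N}\to-S(z)\quad\text{locally uniformly in }z,\tag{16}$$

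$$\frac{v_N-\rho_N^*(\theta_{\max}+\sqrt{c_N}\,z)}{c_N}\to0\quad\text{in }L^1_{\rm loc}(\mathrm dz).\tag{17}$$

*Proof.* After an affine change of parameter, we may assume that $\theta_{\max}=0$, $G=I$, and $P=\operatorname{diag}(\omega_1,\dots,\omega_d)$, with $\max_i\omega_i=\omega$. Put

$$W_0(z)=z^\top Hz=|\nabla S(z)|^2.$$

Then $W=W_0+\mathrm O(|\theta|^3)$, and $W\ge|\theta|^2/C$ on $\Theta$. Taking $\eta$ in (9) to be a bump of width $N^{-1/4}$ at $0$ gives $v_N=\bar V+\mathrm O(\varepsilon_N)$.

Write $c=c_N$ and $\tilde u_N(z)=c^{-1}u_N(\sqrt c\,z)$. Note that $c\sqrt N/\log N\to\infty$.

*Step 1: construction.* Fix $\gamma\in(0,1)$, $t>0$, and a positive definite quadratic form $F$ with $|\nabla F|^2\le(1-\gamma)W_0$. Constants in this step may depend on these choices. Take $\phi_N=F-tc$ in (10). By (11),

$$\rho_N(\theta,\hat q_N)\le V(\theta)+C\varepsilon_N\le v_N-c/C\qquad\text{if }F(\theta)\ge(1+\gamma)tc.\tag{18}$$

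At the remaining points, $|\theta|=\mathrm O(\sqrt c)$, so (13) applies and gives

$$\rho_N(\theta,\hat q_N)-v_N\le\chi_N(\theta)\{-\gamma W_0(\theta)/2+C\varepsilon_N\}.$$

This bound is positive only where $F=\mathrm O(\varepsilon_N)=o(c)$. Since $\chi_N\le e^{\sqrt N(F-tc)}$, we conclude that

$$\mathcal E_N(\hat q_N)\le e^{-(1-\gamma)tc\sqrt N}.\tag{19}$$

*Step 2: upper bounds.* Take $F=(1-\gamma)W_0/(2\omega)$, which satisfies the requirement of Step 1, and define $t$ by $(1+\gamma)t=(1-\gamma)^2/(2\omega)$. In the region of (18), we have $\rho_N\le V+c$. Outside it, $W_0<(1-\gamma)c$, and (19) gives

$$\rho_N\le\bar V+o(c)\le V+c.$$

Hence (19) is an upper bound for $\Delta_N(c)$. Letting $\gamma\to0$ proves the upper bound in (15).

Next take $F=(1-\gamma)S$. By (3), (18), and (19),

$$\pi_N^*\{F\ge(1+\gamma)tc\}\le Cc^{-1}e^{-(1-\gamma)tc\sqrt N}.$$

For $z\ne0$, choose $t=F(z)/(1+2\gamma)$. The set on the left then contains $B_N(\sqrt c\,z)$ for large $N$. Using (5) and letting $\gamma\to0$, we obtain

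$$\limsup_N\tilde u_N(z)\le-S(z).\tag{20}$$

*Step 3: compactness.* By (1) and (2), $\int W\,\mathrm d\pi_N^*\le C\varepsilon_N$. Thus at least half of the mass of $\pi_N^*$ lies within $C\sqrt{\varepsilon_N}$ of $0$. Covering this region by balls $B_N$ and using (5), we find points $z_N\to0$ with $\tilde u_N(z_N)\to0$.

Fix $R>0$. Let $|\theta|\le R\sqrt c$ and $N^{-1/2}\le s\le\sqrt c$. Apply (9) with $a=1/2$ and a cutoff that equals one on $B(\theta,s)$ and vanishes outside $B(\theta,2s)$. It shows that the mean of $|\nabla u_N|^2$ over $B(\theta,s)$ is at most

$$C_R\{c+1/(Ns^2)\}.$$

In particular, $\nabla\tilde u_N$ is bounded in $L^2_{\rm loc}$.

By the Poincaré inequality, the means of $u_N$ over $B(\theta,s)$ and $B(\theta,s/2)$ differ by at most $C_R(s\sqrt c+N^{-1/2})$. Fix $\delta\in(0,1)$, and sum these differences over dyadic radii from $\delta\sqrt c$ down to order $N^{-1/2}$. At the last radius, use $|\nabla u_N|\le C$. This gives

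$$\Big|\tilde u_N(z)-\frac1{\operatorname{vol}B(z,\delta)}\int_{B(z,\delta)}\tilde u_N\Big|\le C_R\Big(\delta+\frac{\log N}{c\sqrt N}\Big),\qquad|z|\le R.$$

For fixed $\delta$, the means in this display are Lipschitz in $z$ uniformly in $N$, because of the $L^2$ gradient bound. The Arzelà–Ascoli theorem and a diagonal argument now show that every subsequence of $(\tilde u_N)$ has a locally uniformly convergent subsequence. Its limit $\tilde u$ satisfies $\tilde u(0)=0$, and the gradients converge weakly in $L^2_{\rm loc}$.

*Step 4: identification of the limit.* Rescale (9) by $\theta=\sqrt c\,z$ and divide by $c^{1+d/2}$. The last term becomes $\mathrm O(1/(aNc^2))$, which tends to zero. Let $N\to\infty$ along the subsequence, and then let $a\to0$. For every test function $\eta(z)$, we obtain

$$\limsup_N\int\eta^2\,\frac{v_N-\rho_N^*(\sqrt c\,z)}c\,\mathrm dz+\int\eta^2|\nabla\tilde u|^2\mathrm dz\le\int\eta^2|\nabla S|^2\mathrm dz.\tag{21}$$

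Hence $|\nabla\tilde u|\le|\nabla S|$ almost everywhere. Mollify $\tilde u$, integrate along the curve $z(s)=e^{-sP}z$, and remove the mollification. This gives

$$|\tilde u(z)-\tilde u(0)|\le\int_0^\infty|\nabla S(z(s))|^2\,\mathrm ds=S(z).$$

Together with (20), this shows that $\tilde u=-S$. Since the subsequence was arbitrary, (16) follows from (5). Substituting $\tilde u=-S$ in (21) gives (17).

Finally, take $z$ on a coordinate axis with $\omega_i=\omega$ such that $W_0(z)=1+\gamma$. Then $S(z)=(1+\gamma)/(2\omega)$. On $B_N(\sqrt c\,z)$, we have $v_N-V-c\ge\gamma c/2$ for large $N$. By (14) and (16),

$$\liminf_N\frac{\log\Delta_N(c)}{c\sqrt N}\ge-\frac{1+\gamma}{2\omega}.$$

Letting $\gamma\to0$ completes the proof. □

**Remark 4.2.** In the region covered by (17), the efficient risk $V$ varies by an amount of order $c_N$. The exact minimax risk is constant there up to $o(c_N)$ in the mean. By (16), the exact least favorable prior decays there at the rate given by the Eikonal equation. In this region, therefore, the constant-risk construction of Yano and Komaki describes the exact solution to leading order.

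**Remark 4.3.** All the results hold for estimation, with $\rho_N$ equal to $N$ times the mean squared error and $g^Y=I$. Replace $D$ by half the squared Euclidean distance, and replace a mixture of the densities $q_\theta$ by the mean of the mixing measure. The target model enters the proofs only through Lemmas A2 and A3. The first becomes elementary, with $\tau(\theta)=\theta$, and the proof of the second is unchanged.

For example, consider a binomial probability in $[\theta_-,\theta_+]$ with $0<\theta_-<1/2<\theta_+<1$. Here $H=1$ and $G=1/16$, so $\log\Delta_N(c_N)\sim-2c_N\sqrt N$ in the range of Theorem 4.2.

## 5 Application to binary regression under the covariate shift

Suppose that the data and the target are covariate–response pairs from logistic regressions with a common coefficient vector. Let the two covariate distributions be known, with bounded supports and nonsingular second moment matrices. The derivatives of the log densities are bounded, so (C1) and (C2) hold for every compact convex $\Theta$ with nonempty interior. Theorem 3.2 applies in any dimension, and so does Theorem 4.1 whenever $V$ is not constant. If the covariate distributions coincide, then $V\equiv d$ and the minimax predictive density is efficient. In this model, the conflict is therefore caused by the covariate shift.

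In the example of Yano and Komaki (2014, Section 5), the data are Bernoulli with probability $\theta$, and the target is Bernoulli with probability $\theta^2/\{\theta^2+(1-\theta)^2\}$. Let $\Theta$ be a compact subinterval of $(0,1)$ with $1/2$ in its interior. With $z=\theta-1/2$,

$$V(\theta)=\frac{4(1-4z^2)}{(1+4z^2)^2}=4-48z^2+\mathrm O(z^4).$$

Thus $\bar V=4$, $H=48$, $G=1$, and $\omega=4\sqrt3$.

By Theorem 3.2, $\limsup_N\rho_N^*(\theta)=4$ almost everywhere. For $\theta\le0.1$, this is more than seven times the efficient value. By Theorem 4.2, the price of limiting the inefficiency to $c_N$, where $\varepsilon_N\ll c_N\ll1$, is

$$\Delta_N(c_N)=\exp\Big\{-(1+o(1))\frac{c_N\sqrt N}{8\sqrt3}\Big\}.$$

## 6 Discussion

Under (C1) and (C2), exact minimaxity destroys efficiency whenever $V$ is not constant, but efficiency is compatible with minimaxity to every polynomial order. The transition occurs at a minimax excess of the form $e^{-a\sqrt N}$. This is the scale of the mass that the least favorable prior gives to the easier parameter values.

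Several questions remain. Theorem 3.2 concerns an upper limit, and we do not claim that $\rho_N^*(\theta)$ converges. For fixed $c$, we have determined the order of $\log\Delta_N(c)$ but not its constant. The procedure (10) uses $q_N^*$, and we have not considered how to compute it. Finally, our proofs use the compactness of $\Theta$ and the nonsingularity of $g^Y$, so targets that depend on only part of the parameter are not covered.

## Appendix

We prove Theorem 3.1 and Lemma 4.1. Lemmas A1–A3 collect standard facts about the likelihood, the loss, and the saddle point. Lemma A4 proves the necessity of (4), and Lemma A5 approximates the posterior.

For $\theta\in\Theta$, write $g=g^X(\theta)$ and $\lambda=\log N$. Let $l$ be the log likelihood, and put

$$Z=N^{-1/2}g^{-1}\nabla l(\theta),\qquad T=\sqrt N(\hat\theta-\theta),\qquad\Lambda(h)=e^{l(\theta+h/\sqrt N)-l(\theta)}.$$

**Lemma A1.** *Fix $K>0$. The following hold uniformly in $\theta\in\Theta$.*

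*(a) The expectations $\mathrm E_\theta e^{K|Z|}$, $\mathrm E_\theta e^{K|T|}$, and $\mathrm E_\theta\Lambda(h)^4$ for $|h|\le K$ are bounded.*

*(b) There is an event $A$ with $\Pr_\theta(A^c)\le Ce^{-\lambda^2/C}$ on which $|Z|\le\lambda$, $|T-Z|\le CN^{-1/2}\lambda^2$, and*

$$\big|\log\Lambda(h)-h^\top gZ+\tfrac12h^\top gh\big|\le CN^{-1/2}(\lambda+|h|)|h|^2,\tag{22}$$

$$\log\Lambda(h)\le C|h||Z|-|h|^2/C\tag{23}$$

*whenever $\theta+h/\sqrt N\in U$.*

*(c) If $f$ and its derivatives up to order three are bounded by $Ke^{K|z|}$, then $\mathrm E_\theta[f(Z)1_A]=\mathrm Ef(\zeta)+\mathrm O(N^{-1/2})$.*

*Proof.* By Bernstein's inequality, outside an event of probability at most $Ce^{-N/C}$,

$$\sum_iJ^X(x_i)\le CN,\qquad\nabla^2l(\theta)\le-\tfrac34Ng.$$

These bounds imply $\nabla^2l\le-Ng/2$ on a ball $B(\theta,r)\subset U$ of fixed small radius.

By identifiability and compactness, the Hellinger affinity of $p(\cdot|\theta)$ and $p(\cdot|\theta')$ is bounded away from one when $|\theta'-\theta|\ge r$. Apply Markov's inequality to the square root of the likelihood ratio at the points of a sufficiently fine finite net, and use $|\nabla l|\le CN$ between them. Outside another event of probability at most $Ce^{-N/C}$, we get $l(\theta')-l(\theta)\le-N/C$ for all such $\theta'$.

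Off these two events, (23) holds, and hence $|T|\le C|Z|$. We always have $|T|\le C\sqrt N$. The score has mean zero, so Taylor's theorem and (C2) show that each one-observation factor in $\mathrm E_\theta e^{a\cdot Z}$, for bounded $a$, and in $\mathrm E_\theta\Lambda(h)^4$ is $1+\mathrm O(1/N)$. This proves (a).

To define $A$, require in addition that $|Z|\le\lambda$ and $|N^{-1}\nabla^2l(\theta)+g|\le\lambda/\sqrt N$. Bernstein's inequality bounds $\Pr_\theta(A^c)$. Taylor's theorem gives (22), and the equation $\nabla l(\hat\theta)=0$ gives the bound on $T-Z$.

For (c), use Lindeberg's method: replace the summands of $Z$ one at a time by Gaussian vectors with the same covariance. By the exponential moment bounds, each replacement costs $\mathrm O(N^{-3/2})$. The contribution of $A^c$ is negligible by the Cauchy–Schwarz inequality. □

For a probability measure $\nu$ on $U$, put

$$q_\nu=\int q_{\theta'}\,\nu(\mathrm d\theta'),\quad m_\nu=\int(\theta'-\theta)\,\mathrm d\nu,\quad s_\nu^2=\int|\theta'-\theta|^2\mathrm d\nu,\quad\ell(\nu)=2D(q_\theta,q_\nu).$$

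**Lemma A2.** *The following hold uniformly in $\theta$, $\nu$, and $\nu'$.*

*(a) $\ell(\nu)=|m_\nu|_Y^2+\mathrm O(s_\nu^3)$. In particular, $\ell$ is bounded.*

*(b) For $0\le t\le1$,*
$$\ell((1-t)\nu+t\nu')\le(1-t)\ell(\nu)+t\ell(\nu')-t(1-t)\big\{|m_\nu-m_{\nu'}|_Y^2-C(s_\nu+s_{\nu'})^3\big\}_+.$$

*(c) Every density $\hat q$ satisfies $D(q_\theta,\hat q)\ge D(q_\theta,q_\nu)-CD(q_\nu,\hat q)^{1/2}$.*

*(d) For each $\theta_1\in\Theta$, there is a map $\tau:U\to\mathbb R^d$, bounded in $C^2$ uniformly in $\theta_1$, whose Jacobian at $\theta_1$ is $I$ and which satisfies $|\int\tau\,\mathrm d\nu-\tau(\theta)|^2\le C\ell(\nu)$ for all $\theta$ and $\nu$.*

*Proof.* Put $r_\nu=q_\nu/q_\theta$. Taylor's theorem gives

$$e^{-CJ^Y}\le r_\nu\le e^{CJ^Y},\qquad|r_\nu-1-m_\nu\cdot\nabla\log q_\theta|\le Ce^{CJ^Y}s_\nu^2.$$

Since $\ell(\nu)=2\mathrm E_\theta(r_\nu-1-\log r_\nu)$, (a) follows from (C2).

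The second derivative in $t$ of the left-hand side of (b) is

$$2\mathrm E_\theta\frac{(r_\nu-r_{\nu'})^2}{\{(1-t)r_\nu+tr_{\nu'}\}^2}=2|m_\nu-m_{\nu'}|_Y^2+\mathrm O\big((s_\nu+s_{\nu'})^3\big).$$

It is also nonnegative, which proves (b).

For (c), the inequality $-\log t\ge2(1-\sqrt t)$ and the Cauchy–Schwarz inequality give

$$D(q_\theta,\hat q)-D(q_\theta,q_\nu)\ge-2(\mathrm E_\theta r_\nu^{-1})^{1/2}\Big\{\int(\sqrt{q_\nu}-\sqrt{\hat q})^2\Big\}^{1/2}.$$

The last integral is at most $D(q_\nu,\hat q)$.

For (d), consider the bounded statistic $\nabla\log q(y|\theta_1)1\{J^Y(y)\le C_0\}$. For a large constant $C_0$, the Jacobian of its expectation at $\theta_1$ is at least $g^Y(\theta_1)/2$. Multiply the statistic by the inverse of this Jacobian, let $\tau(\theta)$ be its expectation, and apply Pinsker's inequality. □

The next lemma is the usual saddle point property. For finite sample spaces, see Komaki (2011), where least favorable priors are called latent information priors.

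**Lemma A3.** *A least favorable prior $\pi_N^*$ exists. Its Bayesian predictive density has risk at most $v_N$, with equality $\pi_N^*$-almost everywhere. Identity (2) holds, and the minimax predictive density is unique up to null sets.*

*Proof.* For any prior $\pi$, the Bayes risk of $\hat q$ exceeds that of $\hat q_\pi$ by $2N\int\mathrm E_\theta D(\hat q_\pi,\hat q)\,\mathrm d\pi$ (Aitchison, 1975).

The risk of a mixture-valued predictive density is continuous in $\theta$, by dominated convergence and Scheffé's lemma. The minimum Bayes risk $\beta(\pi)$ is therefore weakly upper semicontinuous, and it has a maximizer $\pi^*$. For $\pi_t=(1-t)\pi^*+t\delta_\theta$,

$$\beta(\pi^*)\ge\beta(\pi_t)\ge(1-t)\beta(\pi^*)+t\rho_N(\theta,\hat q_{\pi_t}).$$

Hence $\rho_N(\theta,\hat q_{\pi_t})\le\beta(\pi^*)$. Letting $t\to0$ gives $\rho_N(\theta,\hat q_{\pi^*})\le\beta(\pi^*)$, again by dominated convergence. Thus $\beta(\pi^*)=v_N$. The remaining assertions follow from the first sentence of the proof and the positivity of $p$. □

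**Lemma A4.** *Condition (i) of Theorem 3.1 implies condition (ii).*

*Proof.* Fix $\theta_1\in\Theta$, and use linear coordinates in which $g^X(\theta_1)=I$. These coordinate changes are uniformly bi-Lipschitz, and all the constants below are uniform in $\theta_1$.

Take $\tau$ from Lemma A2(d), and let $\hat\tau$ be its posterior mean. Put $R_\theta=\sqrt N\{\hat\tau-\tau(\theta)\}$. By (i), there is $C_1$ with $\mathrm E_\theta|R_\theta|^2\le C_1^2$ for all $\theta\in\Theta$.

Let $\theta_0$ be a fixed interior point of $\Theta$, and choose $\alpha>0$ with $\alpha\operatorname{diam}\Theta\le1/2$. With $r=|\theta-\theta_1|$, define

$$\psi(\theta)=-r+\alpha(\theta_0-\theta_1)\cdot(\theta-\theta_1).$$

Then $-3r/2\le\psi\le-r/2$, and $1/2\le|\nabla\psi|\le3/2$ away from $\theta_1$. Set $\nabla\psi(\theta_1)=0$. For $K\ge12C_1+16$, put

$$I(\theta)=\mathrm E_\theta\big[e^{K\sqrt N\{\psi(\hat\theta)-\psi(\theta)\}}\,\nabla\psi(\hat\theta)\cdot R_\theta\big].$$

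By Lemma A1(a), $|I|\le C_K$. Since $\hat\tau$ is a posterior mean,

$$\int I(\theta)e^{K\sqrt N\psi(\theta)}\,\pi_N(\mathrm d\theta)=0.\tag{24}$$

We claim that there is $r_0>0$, independent of $K$, such that

$$I(\theta)\ge1\quad\text{for }L/\sqrt N\le r\le r_0,\tag{25}$$

provided that $L$ and $N$ are large enough depending on $K$.

Put $\xi=\nabla\psi(\theta)$, $h=Kg^{-1}\xi$, and $\theta'=\theta+h/\sqrt N$. Since $g=I+\mathrm O(r)$,

$$g^{-1}\xi=(\theta_1-\theta)/r+\alpha(\theta_0'-\theta),\qquad\theta_0'=\theta_0+\mathrm O(r).$$

If $r_0$ is small, then $\theta_0'\in\Theta$. For $L\ge2K$ and large $N$, the point $\theta'$ is a convex combination of $\theta$, $\theta_1$, and $\theta_0'$. Hence $\theta'\in\Theta$.

We also take $r_0$ so small that $\xi\cdot\tau'(\theta)g^{-1}\xi\ge|\xi|^2/2\ge1/8$, where $\tau'$ is the Jacobian. Then

$$\mathrm E_\theta[\Lambda(h)\,\xi\cdot R_\theta]=\xi\cdot\mathrm E_{\theta'}R_{\theta'}+\sqrt N\,\xi\cdot\{\tau(\theta')-\tau(\theta)\}\ge-\tfrac32C_1+\tfrac K8-o(1)\ge2-o(1).$$

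On the event $|T|\le L^{1/3}$, Taylor's theorem gives

$$\sqrt N\{\psi(\hat\theta)-\psi(\theta)\}=\xi\cdot T+\mathrm O(L^{-1/3}),\qquad\nabla\psi(\hat\theta)=\xi+\mathrm O(L^{-2/3}).$$

By Lemma A1(b), the random vector

$$e^{K\sqrt N\{\psi(\hat\theta)-\psi(\theta)\}}\nabla\psi(\hat\theta)-e^{h^\top gh/2}\Lambda(h)\,\xi$$

therefore tends to zero in probability, uniformly in $\theta$, as $L,N\to\infty$. Its fourth moment is bounded by Lemma A1(a), so it also tends to zero in mean square. The Cauchy–Schwarz inequality now proves (25).

From (24), (25), and $|I|\le C_K$, we get

$$\int e^{K\sqrt N\psi}\,\mathrm d\pi_N\le(1+C_K)\big\{\pi_N(B(\theta_1,L/\sqrt N))+e^{-Kr_0\sqrt N/2}\big\}.$$

Return to the original coordinates and rescale $K$. We have found $r_1>0$ such that, for every sufficiently large $K$, there are $L_K$ and $C_K$ with

$$\int e^{-K\sqrt N|\theta-\theta_1|}\,\pi_N(\mathrm d\theta)\le C_K\big\{\pi_N(B(\theta_1,L_K/\sqrt N))+e^{-4r_1K\sqrt N}\big\}\tag{26}$$

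for all $\theta_1\in\Theta$ and all large $N$.

It remains to remove the last term. Suppose that $\pi_N(B(\theta_2,r_1))\ge e^{-a\sqrt N}$ and $|\theta_1-\theta_2|\le r_1$. For $K\ge a/r_1$, the left-hand side of (26) is at least $e^{-3r_1K\sqrt N}$, so it absorbs the last term. In particular,

$$\pi_N(B(\theta_1,r_1))\ge e^{-4r_1K\sqrt N}$$

for large $N$.

For each $N$, some ball of radius $r_1$ centered in $\Theta$ has mass at least $1/C$. Every point of $\Theta$ can be reached from its center in a bounded number of steps of length at most $r_1$. Iterating the preceding bound, we obtain a constant $a$ such that all these balls have mass at least $e^{-a\sqrt N}$. One further absorption, with $\theta_2=\theta_1$, gives (4). □

**Lemma A5.** *Suppose that (4) holds, and let $\theta\in\Theta$.*

*(a) $M(\sqrt N\theta+z,\theta)=\log\pi_N(B_N(\theta))+\mathrm O(1+|z|^2)$. Each partial derivative of $M$ of positive order, evaluated at $(\sqrt N\theta+z,\theta)$, is bounded by a polynomial in $|z|$ that does not depend on $N$ or $\theta$.*

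*(b) On the event $A$, the posterior distribution $\nu$ satisfies*
$$\sqrt N\,m_\nu=Z+b(\sqrt N\theta+Z,\theta)+\mathrm O(N^{-1/2}\lambda^4),\qquad\sqrt N\,s_\nu\le C\lambda.$$

*Proof.* Let $\mu$ be the image of $\pi_N/\pi_N(B_N(\theta))$ under $\theta'\mapsto h=\sqrt N(\theta'-\theta)$. Then

$$\mu\{|h|\le L\}=1,\qquad\int e^{-K|h|}\,\mathrm d\mu\le C.$$

Let $\Pi_z$ be the probability measure proportional to $\exp(h^\top gz-h^\top gh/2)\,\mu(\mathrm dh)$. This weight is at least $e^{-C(1+|z|)}$ for $|h|\le L$, and at most $e^{C|h||z|-|h|^2/C}$ everywhere. These bounds give the estimate for $M$, and also

$$\Pi_z\{|h|>t\}\le e^{-t^2/C}\qquad\text{for }t\ge C(1+|z|).\tag{27}$$

The derivatives of $M$ are polynomials, with bounded coefficients, in the moments of $h-z$ under $\Pi_z$. This proves (a). The mean of $\Pi_z$ is $z+b(\sqrt N\theta+z,\theta)$.

The posterior distribution of $h$ is proportional to $\Lambda(h)\mu(\mathrm dh)$. On $A$, (22) and (23) give the same two bounds for this weight, with $z=Z$. Hence the posterior also satisfies (27). For $|h|\le C\lambda$, the ratio of the two weights is $1+\mathrm O(N^{-1/2}\lambda^3)$ by (22). The remaining region is negligible for both measures by (27). This proves (b). □

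*Proof of Theorem 3.1.* In view of Lemma A4, it suffices to derive all the assertions from (ii). Define

$$\mathsf u(w,\theta)=\mathrm EM(w+\zeta,\theta),\qquad\mathsf r(w,\theta)=\mathrm E|\zeta+b(w+\zeta,\theta)|_Y^2.$$

Write $\zeta$ as $g^X(\theta)^{-1/2}$ times a standard normal vector. Lemma A5(a) shows that $\mathsf r$, and the first and second derivatives of $\mathsf u$ and $\mathsf r$, are bounded on the set where $\theta\in\Theta$ and $|w-\sqrt N\theta|\le1$. Since $u_N(\theta)=N^{-1/2}\mathsf u(\sqrt N\theta,\theta)$, we obtain (5) and

$$\nabla u_N=\nabla_w\mathsf u+\mathrm O(N^{-1/2}),\qquad N^{-1/2}\nabla^2u_N=\nabla_w^2\mathsf u+\mathrm O(N^{-1/2}).$$

By Lemmas A2(a) and A5(b), on $A$ the normalized loss is

$$N\ell(\nu)=|Z+b(\sqrt N\theta+Z,\theta)|_Y^2+\mathrm O(\varepsilon_N).$$

Off $A$, it is at most $CN$. Lemma A1(c) therefore gives

$$\rho_N(\theta,\hat q_{\pi_N})=\mathsf r(\sqrt N\theta,\theta)+\mathrm O(\varepsilon_N).\tag{28}$$

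This proves (i) and (7). Gaussian integration by parts, as in Stein (1981), gives

$$\mathrm E\langle\zeta,b\rangle_Y=\mathring g^{ij}\partial_{w^i}\partial_{w^j}\mathsf u.$$

Also $\mathrm E|\zeta|_Y^2=V$ and $|\mathrm Eb|_Y^2=\|\nabla_w\mathsf u\|^2$. Expanding the square in $\mathsf r$ yields (6). □

*Proof of Lemma 4.1.* We apply the preceding results to $\pi_N^*$. We have

$$1-\chi_N(\hat\theta)\le e^{-\sqrt N\phi_N(\theta)+C|T|},$$

and the normalized loss of $q_N^*$ is at most $CN$. Thus (11) follows from the convexity of the loss, (1), and Lemma A1(a).

Fix $\theta$, and write $t=\sqrt N\phi_N(\theta)$, $\chi=\sigma(t)$, and $\rho^*=\rho_N^*(\theta)$. Abbreviate $b(\sqrt N\theta+z,\theta)$ to $b(z)$, and $\mathsf r(\sqrt N\theta+k,\theta)$ to $\mathsf r(k)$. Put

$$\Psi(z)=2\langle z,b(z)\rangle_Y+|b(z)|_Y^2,$$

$$f(z)=-\sigma(t+\xi\cdot z)\Psi(z)-\sigma'(t+\xi\cdot z)|b(z)|_Y^2.$$

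We use three properties of the logistic function: $\sigma'=\sigma(1-\sigma)$; both $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz; and $|\sigma^{(j)}|\le C_j\sigma'$ for $j\ge1$.

On $A$, we have $\sqrt N\phi_N(\hat\theta)=t+\xi\cdot Z+\mathrm O(N^{-1/2}\lambda^2)$. Apply Lemma A2(b) to the posterior and the point mass at $\hat\theta$, and then use Lemmas A2(a) and A5(b). On $A$, the normalized loss of $\hat q_N$ exceeds that of $q_N^*$ by at most

$$f(Z)+C\chi e^{C|Z|}\varepsilon_N.$$

Off $A$, convexity bounds the difference by $CN\chi e^{C|T|}$. Apply Lemma A1, using part (c) for the function $f/\chi$. We obtain

$$\rho_N(\theta,\hat q_N)\le\rho^*+\mathrm Ef(\zeta)+C\chi\varepsilon_N.\tag{29}$$

By (28), $\mathrm E\Psi(\zeta)=\rho^*-V+\mathrm O(\varepsilon_N)$. Also, $\mathrm Ef(\zeta)\le-\chi\mathrm E\Psi(\zeta)+C\chi|\xi|$. Since $\rho^*\le v_N$, inequality (12) follows.

For (13), put $Q=\mathrm E|b(\zeta)|_Y^2$, which is bounded. The polynomial bound on $b$ and Hölder's inequality give

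$$\mathrm E\big[|b(\zeta)|e^{C|\zeta|}\big]\le CQ^{1/2},\qquad\mathrm E\big[|b(\zeta)|^2e^{C|\zeta|}\big]\le CQ^{3/4}.$$

Expanding $\sigma$ and $\sigma'$ at $t$, we therefore get

$$\mathrm Ef(\zeta)=-\chi\mathrm E\Psi(\zeta)-\chi(1-\chi)\Big\{\mathrm E[(\xi\cdot\zeta)\Psi(\zeta)]+Q+\mathrm O\big(|\xi|^2Q^{1/2}+|\xi|Q^{3/4}\big)\Big\}.\tag{30}$$

Let $\varphi$ be the density of $\zeta$. Then

$$\mathsf r(k)=V+\int\big\{2\langle z-k,b(z)\rangle_Y+|b(z)|_Y^2\big\}\varphi(z-k)\,\mathrm dz.$$

Differentiating twice shows that $|\nabla^2\mathsf r(k)|\le CQ^{1/2}$ for $|k|\le1$. Now take $k=g^{-1}\xi$, so that $|k|_Y=\|\xi\|$. Differentiating once gives

$$\mathrm E[(\xi\cdot\zeta)\Psi(\zeta)]=k\cdot\nabla\mathsf r(0)+2\langle k,\mathrm Eb(\zeta)\rangle_Y\ge k\cdot\nabla\mathsf r(0)-2\|\xi\|Q^{1/2}.$$

The point $\theta-k/\sqrt N$ belongs to $\Theta$, so the risk of $q_N^*$ there is at most $v_N$. By (28) and the bound on the $\theta$-derivative of $\mathsf r$, we have $\mathsf r(-k)\le v_N+C\varepsilon_N$. Taylor's theorem then gives

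$$-k\cdot\nabla\mathsf r(0)\le v_N-\rho^*+C|\xi|^2Q^{1/2}+C\varepsilon_N.$$

Substituting these bounds in (29) and (30), we obtain

$$\rho_N(\theta,\hat q_N)-v_N\le-(1-\chi)^2(v_N-\rho^*)+\chi(V-v_N+C\varepsilon_N)+\chi(1-\chi)\,\Xi,$$

where

$$\Xi=2\|\xi\|Q^{1/2}-Q+C\big(|\xi|^2Q^{1/2}+|\xi|Q^{3/4}\big).$$

Since $Q$ and $\xi$ are bounded, $\Xi\le C|\xi|Q^{1/2}-Q$. Thus $\Xi\le0$ unless $Q\le C|\xi|^2$. In that case, the inequality $2\|\xi\|Q^{1/2}-Q\le\|\xi\|^2$ gives $\Xi\le\|\xi\|^2+C|\xi|^{5/2}$. This proves (13). □
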